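\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tp}{type}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{mydef}[theorem]{Definition}

\begin{document}

\title{On the precision of minimum rank: row-support spread and numerical rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum rank of a graph is the smallest rank of a real symmetric matrix whose off-diagonal nonzero entries are described by the graph. Kenter and Lin bounded the error of sampling a null vector on a zero forcing set in terms of the spread of the matrix, the largest ratio between two nonzero entries of a row. They asked how the minimum rank changes when the spread is bounded.

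We show that it can change by a polynomial factor, even when the bound is enormous. For every $\varepsilon>0$ and all large $n$, some graph on $n$ vertices has minimum rank at most $n^{\varepsilon}$, while each of its matrices with spread at most $2^{n^{\delta}}$ has rank greater than $n^{1/6}$. Here $\delta>0$ depends only on $\varepsilon$. For other graphs, a gap of a factor $n^{c}$ persists up to spread $2^{2^{n^{c}}}$, where $c>0$ is an absolute constant. Both gaps also occur in the opposite direction: a matrix with entries of moderate size can have numerical rank, at the corresponding precision, polynomially smaller than the minimum rank of its graph. The doubly exponential scale is best possible up to the value of $c$.
\end{abstract}

\section{Introduction}

For a graph $G$ on $n$ vertices, let $\mathcal{S}(G)$ be the set of real symmetric $n\times n$ matrices whose off-diagonal entries are nonzero exactly on the edges of $G$. The {\it minimum rank} $\mr(G)$ is the least rank of a matrix in $\mathcal{S}(G)$, and the {\it maximum nullity} is $M(G)=n-\mr(G)$. Zero forcing was introduced to estimate these parameters: the zero forcing number satisfies $M(G)\le Z(G)$ \cite{aim}. None of these notions takes any account of the sizes of the entries.

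The sizes matter as soon as there is error. Kenter and Lin \cite{kl} showed that a null vector of $\A\in\mathcal{S}(G)$ can be recovered from noisy samples on a zero forcing set with the noise amplified by at most $[\kappa'(\A)\Delta]^{\tau}$. Here $\Delta$ is the maximum degree, $\tau$ is the propagation time, and $\kappa'$ is their {\it multiplicative row-support spread}, which we will call the spread.

\begin{mydef}[Spread and minimum rank with bounded spread]
For a matrix $\A$, let $\kappa'(\A)$ be the maximum of $|\A_{ij}/\A_{ik}|$ over pairs of nonzero entries in a common row, with $\kappa'(\zero)=1$. For $\kappa\ge1$, define
\[ \mr_\kappa(G):=\min\{\rank\A : \A\in\mathcal{S}(G),\ \kappa'(\A)\le\kappa\}. \]
\end{mydef}

Kenter and Lin close their paper by proposing a study of the minimum rank under an upper bound on the spread. In our notation, the question is the following.

\begin{problem}[Minimum rank with bounded spread]\label{p1}
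How much larger than $\mr(G)$ can $\mr_\kappa(G)$ be? How large must $\kappa$ be before the two are comparable?
\end{problem}

A computation in finite precision limits the spread, and it also treats very small eigenvalues as zero. This gives a companion question.

\begin{problem}[Minimum rank with error]\label{p2}
Suppose $\A\in\mathcal{S}(G)$ has nonzero entries of moderate size and all but $r$ of its eigenvalues are extremely small. Must $\mr(G)$ be at most about $r$?
\end{problem}

Our main results show that there is a polynomial gap in both problems.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is $\delta>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] There is a bipartite graph $G$ on $n$ vertices with
\[ \mr(G)\le n^{\varepsilon}\qquad\text{and}\qquad \mr_\kappa(G)>n^{1/6}\quad\text{for all }\kappa\le 2^{n^{\delta}}. \]
\item[(b)] There is a bipartite graph $H$ on $n$ vertices with $\mr(H)>n^{1/6}$, and a matrix in $\mathcal{S}(H)$ whose nonzero entries have absolute values in $[1,n^{\varepsilon}]$ and which has at most $n^{\varepsilon}$ eigenvalues of absolute value greater than $2^{-n^{\delta}}$.
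\end{enumerate}
\end{theorem}

With a smaller polynomial gap, the precision can be raised by another exponential.

\begin{theorem}\label{double}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] There is a bipartite graph $G$ on $n$ vertices with
\[ \mr_\kappa(G)>n^{c}\mr(G)\quad\text{for all }\kappa\le 2^{2^{n^{c}}}. \]
\item[(b)] There is a bipartite graph $H$ on $n$ vertices, and a matrix in $\mathcal{S}(H)$ whose nonzero entries have absolute values in $[1,n]$ and which has fewer than $n^{-c}\mr(H)$ eigenvalues of absolute value greater than $2^{-2^{n^{c}}}$.
\end{enumerate}
\end{theorem}

In words, precision is an obstacle even to {\it approximating} the minimum rank by exhibiting a matrix. For the graph in Theorem \ref{double}(a), every rational matrix in $\mathcal{S}(G)$ with rank within a factor $n^c$ of the minimum has an entry that takes at least $2^{n^c-1}$ bits to write as a fraction. By part (b), a well-scaled matrix may appear to have low rank to exponentially many decimal places, although no matrix with the same graph comes close to that rank. The rank lower bounds use only the positions of the zeros, so they hold for complex and nonsymmetric matrices too. Proposition \ref{upper} shows that both phenomena disappear when $2^{2^{n^c}}$ is replaced by $2^{2^{Cn^2}}$.

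Doubly exponential quantities are familiar when the dimension is held fixed. They accompany Mn\"ev's universality theorem \cite{mnev}, and they were established for point configurations by Goodman, Pollack and Sturmfels \cite{gps} and for dot product graphs by Kang and M\"uller \cite{km}. Rigid configurations also show that minimum rank depends on the field \cite{bfhrs,kr}. Those arguments need the dimension to be exactly that of the configuration, whereas we must allow polynomially many additional dimensions.

In communication complexity, the minimum rank of a zero--nonzero pattern is called its nondeterministic rank or support rank \cite{dewolf,ghrs}. For small $\kappa$, one can approach Problem \ref{p1} through discrepancy and approximate rank, as developed in \cite{sherstov,ghrs}. These methods compare matrix norms, which differ by at most polynomial factors, so they do not reach superpolynomial $\kappa$. The standard examples for Problem \ref{p2} have a similar limit: perturbed identity matrices and bounded triangular matrices already have high rank at polynomially small error \cite{alon,milo}. We know of no earlier polynomial gap for either problem at exponential precision.

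Our approach is to rescale the columns of an arbitrary matrix of low rank so that certain sums of its entries become a polynomial of low degree. The zeros of the matrix then force this polynomial to do arithmetic.

\section{Low Rank Viewed as Low Degree}

\subsection{From rectangular matrices to graphs}\label{graphs}

Let $\T$ be a real matrix with at most $n$ rows and columns in total. Let $\widehat{\T}$ be the matrix
$\left[\begin{smallmatrix}\zero&\T\\ \T^{\top}&\zero\end{smallmatrix}\right]$,
padded with zeros to order $n$, and let $G(\T)$ be its graph. This graph is bipartite and $\mr(G(\T))\le2\rank\T$.

A {\it realization} of $\T$ is a complex matrix with the same zero--nonzero pattern. Every matrix with graph $G(\T)$ contains a realization of $\T$ as a submatrix, and passing to a submatrix increases neither the rank nor the spread. It therefore suffices to prove our lower bounds for realizations. We write $\A_{x,:}$ and $\A_{:,y}$ for a row and a column of $\A$.

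\subsection{Rescaling the columns}

\begin{mydef}[Net]
Let $\Sigma$ be a finite set with a distinguished element $*$, let $K=\Sigma\setminus\{*\}$, and let $q>0$. A {\it $q$-net} is a finite nonempty set $\Omega$ together with, for each $a\in K$, a partition of $\Omega$ into at most $|\Omega|/q$ parts called {\it $a$-lines}. Two distinct points may share an $a$-line for at most one $a$.
\end{mydef}

Put $\tp(x,x)=*$, and put $\tp(x,y)=a$ if $x\ne y$ share an $a$-line. For other pairs the type is undefined. For $x,y\in\Omega^k$, the type is taken coordinatewise and, when defined, is a word in $\Sigma^k$. A function on $\Sigma^k$ has {\it degree at most $d$} if it is a linear combination, possibly with vector coefficients, of the indicator functions
\begin{equation}\label{monomial}
 z\mapsto\prod_{i\in S}[z_i=a_i],\qquad |S|\le d,\quad a_i\in K.
\end{equation}

The next lemma is the main tool of the paper. Transferring lower bounds from degree to rank is the theme of lifting theorems such as \cite{sherstov,pr}, and the count below was suggested by the entrywise product argument for Haemers' rank bound \cite{haemers}. It is essential for us that the conclusion is exact and that the multipliers are bounded.

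\begin{lemma}[Low rank gives low degree]\label{rescale}
Let $\Omega$ be a $q$-net, let $0\le d<k$, and let $\A$ be a complex matrix with columns indexed by $\Omega^k$. Suppose that
\[ 2\binom{k}{d+1}|\Sigma|^{d+1}\rank\A\le q^{d+1}. \]
Then, for at least half of the points $x\in\Omega^k$, there is $\eta:\Omega^k\to\C$ with $\eta(x)=1$ and $\|\eta\|_\infty=1$ such that
\[ \w(z):=(-1)^{|\supp z|}\sum_{y:\ \tp(x,y)=z}\eta(y)\A_{:,y} \]
has degree at most $d$. Here $\supp z=\{i:z_i\ne*\}$.
\end{lemma}

\begin{proof}
Regard single points as $*$-lines. For $z\in\Sigma^k$, a {\it $z$-flat} is a product whose $i$-th factor is a $z_i$-line, and its {\it dimension} is $|\supp z|$. Impose on $\eta$ the conditions
\begin{equation}\label{flat}
 \sum_{y\in\Phi}\eta(y)\A_{:,y}=\zero
\end{equation}
for every flat $\Phi$ of dimension $d+1$. There are at most $\binom{k}{d+1}|\Sigma|^{d+1}|\Omega|^k/q^{d+1}$ such flats, and each contributes at most $\rank\A$ independent equations. Hence the solution space has dimension $e\ge|\Omega|^k/2$. A flat of larger dimension is a disjoint union of flats of dimension $d+1$, so every solution satisfies (\ref{flat}) on those flats too.

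Write a basis of solutions as the columns of a matrix, and choose $e$ rows whose determinant has the largest absolute value. Change the basis so that these rows form the identity. By Cramer's rule, every entry now has absolute value at most $1$. Thus each of the $e$ chosen points $x$ has a solution $\eta$ with $\eta(x)=\|\eta\|_\infty=1$.

Fix such $x$ and $\eta$. Let $z_S$ be the word that agrees with $z$ on $S$ and is $*$ elsewhere, and let $\Phi(z_S)$ be the $z_S$-flat through $x$. The set of $y$ with $\tp(x,y)=z$ is obtained from $\Phi(z)$ by deleting $x_i$ from the $i$-th factor for each $i\in\supp z$. By inclusion--exclusion,
\[ \w(z)=\sum_{S\subseteq\supp z}(-1)^{|S|}\sum_{y\in\Phi(z_S)}\eta(y)\A_{:,y}. \]
The terms with $|S|>d$ vanish, and what remains is a combination of the functions (\ref{monomial}).
\end{proof}

We will use three immediate properties of $\w$. For every row index $u$,
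\begin{equation}\label{props}
\begin{gathered}
 \w(*,\dots,*)_u=\A_{ux},\qquad |\w(z)_u|\le\|\A_{u,:}\|_1,\\
 \w(z)_u=0\quad\text{if }\A_{uy}=0\text{ for all $y$ with }\tp(x,y)=z.
\end{gathered}
\end{equation}

\section{Arithmetic from Zeros}

\subsection{Alphabets and additive maps}

\begin{mydef}[Alphabet and additive map]
An {\it alphabet} is a finite set $\Sigma=-\Sigma\subset\R^L$ that contains $\zero$ and the all-ones vector $\one$. Its elements are {\it letters}. For $\theta\ge0$, a map $h:\Sigma\to\C^L$ is {\it $\theta$-additive} if, for all letters $a,b,c$ and every coordinate $t$,
\[ |a_t+b_t+c_t|\le\theta\quad\Longrightarrow\quad h(a)_t+h(b)_t+h(c)_t=0. \]
We say {\it additive} for $0$-additive. The {\it rank} of $h$ is the dimension of the span of its image.
\end{mydef}

Every $\theta$-additive map is additive. An additive map satisfies $h(\zero)=\zero$ and $h(-a)=-h(a)$, and $h(a+b)=h(a)+h(b)$ whenever $a+b$ is a letter. Moreover, $h(a)_t$ depends only on $t$ and $a_t$. For example, let $L=1$ and
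\begin{equation}\label{chain}
 \Sigma_B:=\{0\}\cup\{\pm2^{-j}:0\le j\le B\}.
\end{equation}
Every additive map on $\Sigma_B$ has $h(2^{-B})=2^{-B}h(1)$.

\subsection{Hiding the intermediate scales}

For part (b) of each theorem, we would like to declare a number such as $2^{-B}$ to be zero and deduce that $h(1)=0$. However, the intermediate powers of $2$ would then appear as entries that are neither negligible nor of moderate size. We hide them by splitting each letter into random shares, an idea borrowed from the private circuits of Ishai, Sahai and Wagner \cite{isw}.

\begin{lemma}[Masking]\label{mask}
Let $\ell\ge3$ be an integer and $0<\lambda\le1/(4\ell)$. Let $\Sigma\subset[-1,1]^L$ be an alphabet containing $\lambda\one$. There are an alphabet $\Sigma'\subset\R^L$ and a number $N\le(|\Sigma|L)^{C_\ell}$, where $C_\ell$ depends only on $\ell$, with the following properties.
\begin{enumerate}
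\item[(i)] $|\Sigma'|\le N$, $\Sigma'\subset[-N,N]^L$, and $\dim\operatorname{span}\Sigma'\le\dim\operatorname{span}\Sigma+1$.
\item[(ii)] Every coordinate of a sum of $\ell$ letters of $\Sigma'$ has absolute value at most $2\ell\lambda$ or at least $1/N$.
\item[(iii)] For every $\lambda$-additive map $h'$ on $\Sigma'$, there is an additive map $h$ on $\Sigma$, of no larger rank, with $h(\one)=h'(\one)$ and $h(\lambda\one)=\zero$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=2\ell+1$. Call $\rho=(a,b,c,t)$ a {\it relation} if $a,b,c\in\Sigma$ and $a_t+b_t+c_t=0$, and let $\mathbf{j}_t=(1-t,2-t,\dots,L-t)$. With real parameters $\xi_{a,i}$ and $\zeta_{\rho,i}$ to be chosen in $[0,1]$, put
\[ u_0(a)=\zero,\qquad u_i(a)=\xi_{a,i}\one\quad(0<i<D),\qquad u_D(a)=a. \]
We use three families of {\it generators}:
\[
\begin{array}{lll}
\text{shares} & s_i(a)=u_i(a)-u_{i-1}(a), & a\in\Sigma,\ 1\le i\le D;\\[2pt]
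\text{links} & v_i(\rho)=u_i(a)+u_i(b)+u_i(c)+\zeta_{\rho,i}\,\mathbf{j}_t, & \rho=(a,b,c,t),\ 0\le i\le D;\\[2pt]
\text{anchors} & u_i(\one)\text{ and }u_i(\lambda\one), & 0\le i\le D.
\end{array}
\]
Let $\Sigma'$ consist of all $\pm g\pm g'$ with $g,g'$ generators. Since $\zero$ is a generator, all generators are letters. Let $E$ be the length of the list of generators, so $E\le(D+1)(|\Sigma|+|\Sigma|^3L+2)$, and set $N=4L(2E)^{2\ell}$. Property (i) follows, because the letters have coordinates bounded by $2(L+3)$ and lie in the span of $\Sigma$ and $\mathbf{j}_1$.

For (ii), coordinate $t$ of a sum of $\ell$ letters is a signed sum $f$ of the $t$-th coordinates of $2\ell$ generators. There are at most $L(2E)^{2\ell}$ such expressions. Each is an affine function of the parameters in which every parameter has an integer coefficient. Choose the parameters independently and uniformly in $[0,1]$. A nonconstant $f$ has $|f|<1/N$ with probability at most $2/N$. Hence we can fix the parameters so that $|f|\ge1/N$ for every nonconstant $f$.

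If $f$ is a constant function, we may evaluate it at any real parameters. Since $D>2\ell$, there is $i_0\in\{1,\dots,D\}$ such that no share $s_{i_0}(a)$ occurs in $f$. Take $\xi_{a,i}=0$ for $i<i_0$ and $\xi_{a,i}=a_t$ for $i\ge i_0$. In coordinate $t$, every share occurring in $f$ now vanishes, and so does every link whose relation belongs to coordinate $t$. Every other link can be made to vanish in coordinate $t$ by choosing its own parameter $\zeta_{\rho,i}$. Each anchor has $t$-th coordinate $0$, $1$ or $\lambda$. Therefore $f=n_1+n_2\lambda$ for integers $n_1,n_2$ with $|n_2|\le2\ell$. So $|f|\le2\ell\lambda$ or $|f|\ge1/2$.

For (iii), observe that if at most six signed generators sum to zero in coordinate $t$, then so do their images under $h'$. Indeed, they can be grouped into three letters. Define $h(a)=\sum_{i=1}^{D}h'(s_i(a))$, which lies in the span of the image of $h'$. For a relation $\rho=(a,b,c,t)$ we have
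\[ \big(s_i(a)+s_i(b)+s_i(c)\big)_t=v_i(\rho)_t-v_{i-1}(\rho)_t . \]
Applying the observation and summing over $i$ gives
\[ \big(h(a)+h(b)+h(c)\big)_t=h'(v_D(\rho))_t-h'(v_0(\rho))_t=0, \]
where the last step uses $v_D(\rho)_t=v_0(\rho)_t=0$. Thus $h$ is additive. Telescoping along the anchors gives $h(\one)=h'(\one)$ and $h(\lambda\one)=h'(\lambda\one)$. Finally, $\lambda$-additivity applied to $\lambda\one,\zero,\zero$ gives $h'(\lambda\one)=\zero$.
\end{proof}

\subsection{Rounding}\label{round}

Suppose every entry of $\T$ is a coordinate of a sum of $\ell$ letters of $\Sigma'$. Let $\T^{\circ}$ be obtained by replacing each entry of absolute value at most $2\ell\lambda$ with zero. Since $2\ell\lambda\le1/2$, entries of absolute value at least $1$ survive.

By Lemma \ref{mask}, the nonzero entries of $N\widehat{\T^{\circ}}\in\mathcal{S}(G(\T^{\circ}))$ have absolute values in $[1,\ell N^2]$. This matrix differs from $N\widehat{\T}$ by at most $2\ell Nn\lambda$ in operator norm. Consequently, at most $2\rank\T$ of its eigenvalues exceed $2\ell Nn\lambda$ in absolute value.

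\section{Proof of Theorem \ref{main}}

We first turn an identity for additive maps into a statement about matrices.

\begin{prop}\label{scalar}
Let $\Sigma\subset\R$ be an alphabet, $\omega\in\Sigma$, $\theta\ge0$ and $0\le\gamma\le1$. Suppose that $h(\omega)=\gamma h(1)$ for every $\theta$-additive map $h$. Let $d\ge1$ and $k=3d+1$, and let $q\ge|\Sigma|$ be prime.

There is a square matrix $\T$ of order $q^{2k}$ and rank at most $kq^2+1$, whose entries are sums of $k+1$ letters and whose diagonal entries equal $-\omega$, with the following property. If a complex matrix $\A$ vanishes wherever $|\T_{xy}|\le d\theta$ and
\[ \rank\A\le\left(\frac{q}{8|\Sigma|}\right)^{d+1}, \]
then $|\A_{xx}|\le2^{d+1}\gamma\,\|\A_{x,:}\|_1$ for some $x$.
\end{prop}

\begin{proof}
Take $*=0$ and $\Omega=\mathbb{F}_q^2$. Assign distinct slopes to the letters of $K=\Sigma\setminus\{0\}$, and let the $a$-lines be the affine lines with the slope assigned to $a$. This is a $q$-net. For $x,y\in\Omega^k$, define
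\[ \T_{xy}=-\omega+\sum_{i=1}^{k}\tp(x_i,y_i), \]
where an undefined type contributes $0$. The $i$-th summand depends only on $x_i$ and $y_i$, so it has rank at most $q^2$.

Since $2\binom{3d+1}{d+1}\le8^{d+1}$, Lemma \ref{rescale} applies to $\A$. Fix $x$ and $\w$ as provided there, and let $p(z)=\w(z)_x$.

We symmetrize $p$ in the manner of Minsky and Papert \cite{mp}. The {\it count vector} $\nu\in\mathbb{Z}^K$ of a word records how often each nonzero letter occurs. Over the words with count vector $\nu$, the average of the function (\ref{monomial}) is $\prod_a(\nu_a)_{m_a}/(k)_{|S|}$. Here $m_a=|\{i\in S:a_i=a\}|$ and $(\cdot)_m$ is a falling factorial. Hence there is a polynomial $F$ on $\C^K$, of degree at most $d$, whose value at each count vector is the average of $p$ over the corresponding words.

Let $\mathbf{e}_a$, for $a\in K$, be the standard basis of $\C^K$, and put $\mathbf{e}_0=\zero$. Let $\rho_1,\dots,\rho_J$ be the vectors $\mathbf{e}_a+\mathbf{e}_b+\mathbf{e}_c$ with $a,b,c\in\Sigma$ and $|a+b+c|\le\theta$. If $t_1,\dots,t_J$ are nonnegative integers with sum at most $d$, then
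\[ \mathbf{e}_\omega+t_1\rho_1+\dots+t_J\rho_J \]
has coordinate sum at most $3d+1=k$, so it is a count vector. Every word $z$ with this count vector has $|-\omega+\sum_iz_i|\le d\theta$, and so $p(z)=0$ by (\ref{props}). Thus $F(\mathbf{e}_\omega+\sum_jt_j\rho_j)$ is a polynomial of degree at most $d$ in the $t_j$ that vanishes at all these integer points. By Newton's interpolation formula it vanishes identically.

A linear functional that annihilates all the $\rho_j$ gives a $\theta$-additive map, by evaluation at the $\mathbf{e}_a$. The hypothesis therefore implies that $\gamma\mathbf{e}_1-\mathbf{e}_\omega$ lies in the span of the $\rho_j$. It follows that $F(\gamma\mathbf{e}_1)=0$.

Let $f(s)=F(s\mathbf{e}_1)$. By (\ref{props}), $f(0)=\A_{xx}$ and $|f(j)|\le\|\A_{x,:}\|_1$ for $j=0,\dots,d$. So the $j$-th forward difference $f_j$ of $f$ at $0$ satisfies $|f_j|\le2^j\|\A_{x,:}\|_1$. Since $f(\gamma)=0$ and $|\binom{\gamma}{j}|\le\gamma$ for $j\ge1$, we have
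\[ |\A_{xx}|=|f(\gamma)-f(0)|=\left|\sum_{j=1}^{d}\binom{\gamma}{j}f_j\right|\le2^{d+1}\gamma\,\|\A_{x,:}\|_1.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $d\ge1$ so that $k=3d+1>1/\varepsilon$. Let $q$ be the largest prime with $2q^{2k}\le n$. By Bertrand's postulate, $n<2(2q)^{2k}$, so $n^{1/6}=O(q^{d+1/3})$. For large $n$, therefore,
\[ 2(kq^2+1)\le n^{\varepsilon}\qquad\text{and}\qquad n^{1/6}\le q^{d+1/2}. \]
Put $B=\lceil n^{2\delta}\rceil$, $\lambda=2^{-B}$ and $\ell=k+1$. Apply Lemma \ref{mask} to the alphabet $\Sigma_B$ of (\ref{chain}) to obtain $\Sigma'$ and $N$. Since $N$ is bounded by a fixed power of $B$, we can choose $\delta>0$, depending only on $d$, so that
\[ 8\max(|\Sigma_B|,N)\le q^{1/(2d+2)} \]
for large $n$. For both alphabets, the rank allowed in Proposition \ref{scalar} is then at least $q^{d+1/2}\ge n^{1/6}$.

(a) Apply Proposition \ref{scalar} to $\Sigma_B$ with $\theta=0$ and $\omega=\gamma=\lambda$, and let $G=G(\T)$. Then $\mr(G)\le n^\varepsilon$. A realization $\A$ of $\T$ has nonzero diagonal. If its rank is at most $n^{1/6}$, the proposition gives
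\[ \kappa'(\A)\ge2^{B-d-1}/n>2^{n^\delta}. \]

(b) Let $h'$ be a $\lambda$-additive map on $\Sigma'$, and let $h$ be given by Lemma \ref{mask}(iii). Then $h'(1)=h(1)=2^Bh(\lambda)=0$. We may therefore apply Proposition \ref{scalar} to $\Sigma'$ with $\theta=\lambda$, $\omega=1$ and $\gamma=0$. Let $H=G(\T^{\circ})$.

A realization of $\T^{\circ}$ vanishes wherever $|\T_{xy}|\le d\lambda$, and it has no zero on its diagonal. Hence its rank exceeds $n^{1/6}$. The matrix constructed in Section \ref{round} has the required entries and eigenvalues, since $\ell N^2\le n^{\varepsilon}$ and $2\ell Nn\lambda\le2^{-n^\delta}$ for large $n$.
\end{proof}

\section{Beyond Exponential Spread: Repeated Squaring}

As in \cite{gps}, we reach a doubly exponential number by repeated squaring. Additive maps need not respect products. However, we now show that an additive map of {\it low rank} must respect a sequence of squarings in at least one coordinate.

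\begin{lemma}[Squaring]\label{square}
Let $m,g\ge1$ be integers, $L=mg^2+1$ and $\lambda=2^{-2^m}$. There is an alphabet $\Sigma\subset[-1,1]^L$ containing $\lambda\one$, with $O(mL)$ letters and $\dim\operatorname{span}\Sigma\le m+2$, such that every additive map $h$ of rank at most $g$ satisfies $h(\lambda\one)_t=\lambda h(\one)_t$ for some $t$.
\end{lemma}

\begin{proof}
Let $b_j=2^{-2^j}$. The alphabet consists of $\zero$, the vectors
\[ \alpha_{j,e}=b_j^{e}\,\one,\qquad \beta_{j,e}=\big(b_j^{e+t}\big)_{t=1}^{L}\qquad(0\le j\le m,\ 0\le e\le2L), \]
and their negatives. It lies in the span of $\one,\beta_{0,0},\dots,\beta_{m,0}$.

Since $h$ is additive, we can write $h(a)_t=\mu_t(a_t)$. Call a coordinate $t$ {\it $j$-exact} if $\mu_t(b_j^e)=b_j^e\mu_t(1)$ for $0\le e\le2L$. As $b_0=1/2$, additivity makes every coordinate $0$-exact. We claim that, for each $1\le j\le m$, at most $g^2$ coordinates are $(j-1)$-exact but not $j$-exact. Since $L>mg^2$, some coordinate is then $m$-exact, and the lemma follows.

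Let $t$ be $(j-1)$-exact but not $j$-exact, and let $e(t)$ be the least $e\ge0$ with $\mu_t(b_j^{e+1})\ne b_j\mu_t(b_j^e)$. Because $b_j=b_{j-1}^2$, we have $L\le e(t)<2L$. Consider the two sequences of vectors
\[ \mathbf{f}_e=h(\alpha_{j,e+1})-b_jh(\alpha_{j,e}),\qquad \mathbf{f}'_e=h(\beta_{j,e+1})-b_jh(\beta_{j,e})\qquad(0\le e<2L). \]
The first $\mathbf{f}_e$ that is nonzero in coordinate $t$ has index $e(t)$. The first such $\mathbf{f}'_e$ has index $e(t)-t\ge0$. Each of these two vectors lies outside the span of its predecessors.

Both sequences lie in a space of dimension at most $g$, so each has at most $g$ terms outside the span of their predecessors. Thus there are at most $g$ possible values of $e(t)$, and at most $g$ possible values of $e(t)-t$. Together these values determine $t$, which proves the claim.
\end{proof}

To use this lemma, we need a version of Proposition \ref{scalar} that produces an additive map and also bounds its rank. Both tasks are accomplished with large sets of lattice points in convex position, a device that goes back to Behrend \cite{behrend}.

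\begin{prop}\label{vector}
Let $\Sigma\subset\R^L$ be an alphabet with $\dim\operatorname{span}\Sigma\le r$. Let $\omega\in\Sigma$ and $\theta\ge0$, and let $g\ge1$ be an integer. There is a matrix $\T$ with at most $L(g|\Sigma|)^{O(1)}$ rows and columns, whose entries are coordinates of sums of three letters, with the following property.

Suppose that a complex matrix $\A$ vanishes wherever the entry of $\T$ has absolute value at most $\theta$, and that
\[ \rank\A\le\frac{g}{576\,r}\rank\T. \]
Then there is a $\theta$-additive map $h$ of rank at most $g$ such that, for every coordinate $t$, some position $(i,j)$ satisfies
\[ \T_{ij}=3\omega_t,\qquad h(\omega)_t=\A_{ij},\qquad |h(a)_t|\le\|\A_{i,:}\|_1\quad\text{for all }a\in\Sigma. \]
\end{prop}

\begin{proof}
For positive integers $D$ and $s$, let
\begin{align*}
 V(D,s)&=\{(v,\|v\|_2^2):v\in\{0,\dots,s-1\}^D\},\\
 Q(D,s)&=\{0,\dots,s-1\}^D\times\{0,\dots,Ds^2-1\}.
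\end{align*}
Then $V(D,s)\subseteq Q(D,s)$, and their sizes are $s^D$ and $Ds^{D+2}$. The point $(v,\|v\|_2^2)$ is the unique maximizer on $V(D,s)$ of the linear functional $(u,u_0)\mapsto2\langle v,u\rangle-u_0$. In particular, no point of $V(D,s)$ lies strictly between two others.

Set $s=4g|\Sigma|^8$ and
\[ V=V(14,s),\quad Q=Q(14,s),\quad V'=V(4,2s^4),\quad Q'=Q(4,2s^4). \]
Write $P=|Q'|=256s^{24}$ and $X=Q'+Q'$, so that $|X|\le32P$. As $|Q|=14s^{16}\le|V'|$, we can fix an injection $\phi:Q\to V'$.

\medskip
\noindent{\it The net.}
Take $*=\omega$, and number the letters of $K$ by a bijection $\iota:K\to\{1,\dots,|\Sigma|-1\}$. Let $\Omega=Q\times V$, and let the $a$-lines be the nonempty fibers of $(c,v)\mapsto c+\iota(a)v$. Two points that share lines for two different letters must coincide. For each $a$ there are at most $|\Sigma|^{15}|Q|$ lines. So $\Omega$ is a $q$-net with $q=s^{14}/|\Sigma|^{15}$.

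Fix $y=(c',v')\in\Omega$. We check that $\tp((c,v),y)$, when defined, depends only on $c$. If the type is $*$, then $c=c'$. If the type is $a\in K$, then $c-c'=\iota(a)(v'-v)\ne0$. If in addition $\tp((c,v''),y)=b\in K$ with $\iota(b)<\iota(a)$, then $v-v'=\frac{\iota(b)}{\iota(a)}(v''-v')$. This would put $v$ strictly between $v'$ and $v''$, which is impossible.

For $\sigma\in Q'$, we may therefore define $W_{y,\sigma}:X\to\Sigma$ by
\[ W_{y,\sigma}(\sigma+\phi(c))=\tp((c,v),y) \]
whenever the right side is defined for some $v$, and by $W_{y,\sigma}=\zero$ elsewhere. Note that $W_{y,\sigma}$ vanishes outside $\sigma+V'$.

\medskip
\noindent{\it The matrix.}
The rows of $\T$ are indexed by $(u,t)\in X^3\times\{1,\dots,L\}$, and the columns by $(y,\sigma)\in\Omega^3\times(Q')^3$. Define
\[ \T_{(u,t),(y,\sigma)}=\sum_{i=1}^{3}W_{y_i,\sigma_i}(u_i)_t . \]
The size of $\T$ is as stated. The $i$-th summand, restricted to the rows with a given value of $u_i$, has rank at most $r$. So $\rank\T\le3r|X|\le96rP$, and hence $\rank\A\le gP/6$.

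For $x=((c_i,v_i))_{i=1}^3\in\Omega^3$, let $p(x)=(\phi(c_i))_{i=1}^3$. By construction,
\begin{equation}\label{entry}
 \T_{(\sigma+p(x),t),(y,\sigma)}=(z_1+z_2+z_3)_t\qquad\text{whenever }\tp(x,y)=z.
\end{equation}
Let $\A[x,\sigma]$ be the submatrix of $\A$ with rows $(\sigma+p(x),t)$, for $1\le t\le L$, and columns $(y,\sigma)$, for $y\in\Omega^3$.

\medskip
\noindent Claim: For some $\sigma\in(Q')^3$, more than half of the $x\in\Omega^3$ have $\rank\A[x,\sigma]\le g$.

\begin{proof}
Fix $x$ and write $p=p(x)$. For $i=1,2,3$, choose a linear functional $\psi_i$ whose unique maximizer on $V'$ is $p_i$. List the points of $Q'$ as $\sigma_i^1,\dots,\sigma_i^P$ in nondecreasing order of $\psi_i$. If $j>j'$, then
\[ \sigma_i^{j}+p_i\notin\sigma_i^{j'}+V'. \]
Indeed, otherwise $\sigma_i^j+p_i=\sigma_i^{j'}+p'$ with $p'\in V'\setminus\{p_i\}$, and so $\psi_i(\sigma_i^j)<\psi_i(\sigma_i^{j'})$.

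These three lists identify $(Q')^3$ with $\{1,\dots,P\}^3$. Partition this cube into its diagonals in the direction $(1,1,1)$, of which there are at most $3P^2$. If $\sigma$ comes after $\sigma'$ on a diagonal, then $\T$, and hence $\A$, vanishes where the rows of $\A[x,\sigma]$ meet the columns of $\A[x,\sigma']$. The matrices $\A[x,\sigma]$ along one diagonal are thus the diagonal blocks of a block triangular submatrix of $\A$. Their ranks sum to at most $\rank\A$.

It follows that the average of $\rank\A[x,\sigma]$ over $\sigma$ is at most $3\rank\A/P\le g/2$. This holds for every $x$. So for some $\sigma$ the average over $x$ is at most $g/2$, and the claim follows.
\renewcommand\qedsymbol{$\triangle$}
\end{proof}

\noindent{\it The additive map.}
Fix $\sigma$ as in the claim. We have
\[ 6|\Sigma|^2\rank\A\le256g|\Sigma|^2s^{24}\le s^{28}/|\Sigma|^{30}=q^2. \]
Hence Lemma \ref{rescale}, with $k=3$ and $d=1$, applies to the submatrix of $\A$ formed by the columns $(y,\sigma)$, $y\in\Omega^3$. Some $x$ satisfies the conclusions of both the lemma and the claim. With the corresponding $\w$, define
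\[ h(a)_t:=\w(a,a,a)_{(\sigma+p(x),t)}. \]
Every $h(a)$ lies in the column space of $\A[x,\sigma]$, so $h$ has rank at most $g$. Since $\w$ has degree at most $1$,
\[ \w(a,a,a)+\w(b,b,b)+\w(c,c,c)=\w(a,b,c)+\w(b,c,a)+\w(c,a,b). \]
If $|a_t+b_t+c_t|\le\theta$, then (\ref{entry}) and (\ref{props}) show that each term on the right vanishes in row $(\sigma+p(x),t)$. So $h$ is $\theta$-additive. The remaining assertions follow from (\ref{entry}) and (\ref{props}) with $i=(\sigma+p(x),t)$ and $j=(x,\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{double}]
For large $m$, put $r=m+3$ and $g=1152mr$. Take $\Sigma$ and $\lambda=2^{-2^m}$ from Lemma \ref{square}, and obtain $\Sigma'$ and $N$ from Lemma \ref{mask} with $\ell=3$. Both alphabets span spaces of dimension at most $r$. For either one, Proposition \ref{vector} covers ranks up to $2m\rank\T$.

There is an absolute constant $C$ such that $3N^2\le m^C$ and each of the two matrices $\T$ has at most $m^C$ rows and columns in total. Given large $n$, take $m=\lfloor n^{1/C}\rfloor$ and $c=1/(2C)$.

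(a) Apply Proposition \ref{vector} to $\Sigma$ with $\omega=\lambda\one$ and $\theta=0$, and let $G=G(\T)$. Suppose a realization $\A$ of $\T$ has rank at most $2m\rank\T$, and let $h$ be the resulting additive map. By Lemma \ref{square}, some $t$ has $h(\lambda\one)_t=\lambda h(\one)_t$. At the corresponding position, $\T_{ij}=3\lambda\ne0$, and so
\[ 0<|\A_{ij}|=\lambda|h(\one)_t|\le\lambda\|\A_{i,:}\|_1. \]
Hence $\kappa'(\A)\ge2^{2^m}/n>2^{2^{n^c}}$. For $\kappa\le2^{2^{n^c}}$, we conclude that $\mr_\kappa(G)>2m\rank\T\ge n^c\mr(G)$.

(b) Apply Proposition \ref{vector} to $\Sigma'$ with $\omega=\one$ and $\theta=\lambda$, and let $H=G(\T^{\circ})$. Suppose a realization of $\T^{\circ}$ has rank at most $2m\rank\T$. We obtain a $\lambda$-additive map $h'$ of rank at most $g$. Every coordinate of $h'(\one)$ is nonzero, as it is an entry of the realization at a position where $\T$ equals $3$.

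Lemma \ref{mask}(iii) now gives an additive map $h$ on $\Sigma$, of rank at most $g$, with $h(\lambda\one)=\zero$ and $h(\one)=h'(\one)$. This contradicts Lemma \ref{square}. Thus $\mr(H)>2m\rank\T$, and so $2\rank\T<n^{-c}\mr(H)$. The matrix constructed in Section \ref{round} completes the proof, since $3N^2\le n$ and $6Nn\lambda\le2^{-2^{n^c}}$.
\end{proof}

\section{Notes on Theorems \ref{main} and \ref{double}}

\subsection{Doubly exponential precision is always enough}

\begin{prop}\label{upper}
There is an absolute constant $C$ such that the following hold for every graph $G$ on $n$ vertices, with $\kappa=2^{2^{Cn^2}}$.
\begin{enumerate}
\item[(a)] $\mr_\kappa(G)=\mr(G)$.
\item[(b)] If the nonzero entries of $\A\in\mathcal{S}(G)$ have absolute values in $[1,n]$, then $\A$ has at least $\mr(G)$ eigenvalues of absolute value greater than $1/\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
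We use two known bounds. Let $Y\subseteq\R^{v}$ be nonempty and defined by $v^{O(1)}$ polynomial equations and weak inequalities of degree at most $4$, with integer coefficients of size $v^{O(1)}$. Then $Y$ has a point of norm at most $2^{2^{O(v)}}$ \cite{br}. If $Y$ is compact and another such polynomial is positive on $Y$, then its minimum on $Y$ is at least $2^{-2^{O(v)}}$ \cite{jpt}. Below, $v=\Theta(n^2)$. Let $r=\mr(G)$; we may assume $r\ge1$.

For (a), fix the full zero--nonzero pattern of a matrix of rank $r$ in $\mathcal{S}(G)$. The variables are a symmetric matrix $\mathbf{B}$, an $n\times(n-r)$ matrix $\mathbf{W}$, and a number $s_{ij}$ for each nonzero position. Require $\mathbf{W}^\top\mathbf{W}=\mathbf{I}$ and $\mathbf{BW}=\zero$. Require also $s_{ij}\mathbf{B}_{ij}=1$ at the nonzero positions and $\mathbf{B}_{ij}=0$ elsewhere. The first bound controls the nonzero entries of a solution $\mathbf{B}$ together with their reciprocals.

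For (b), let $\mathbf{B}$ range over the matrices in $\mathcal{S}(G)$ with $\mathbf{B}_{ij}^2\le n^2$ everywhere and $\mathbf{B}_{ij}^2\ge1$ on the edges. Let $\mathbf{W}$ range over the $n\times(n-r+1)$ matrices with orthonormal columns. On this compact set $\|\mathbf{BW}\|_F^2$ is positive, so the second bound applies. Now take $\mathbf{B}=\A$, and let $\mathbf{W}$ consist of eigenvectors for the $n-r+1$ eigenvalues of least absolute value.
\end{proof}

\subsection{The zero forcing bound needs much less precision}

Let $\A$ be as in Proposition \ref{upper}(b). List the forces performed from a minimum zero forcing set in chronological order. The rows of the forcing vertices and the columns of the forced vertices form a triangular submatrix of order $n-Z(G)$. Its determinant has absolute value at least $1$, and its norm is at most $n^2$. Hence at least $n-Z(G)$ eigenvalues of $\A$ have absolute value at least $n^{-2n}$. So the rank certified by zero forcing is visible with $O(n\log n)$ bits, in contrast with Theorem \ref{double}(b).

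\subsection{The minimum rank can be polylogarithmic}

Proposition \ref{scalar} allows $d$ to grow. Fix $C\ge1$ and take $B=\lceil(\log_2n)^{C+1}\rceil$. Choose a prime $q$ between $(8|\Sigma_B|)^8$ and twice that number, and let $d$ be the largest integer with $2q^{6d+2}\le n$. Then $d\to\infty$, $d\le\log_2n$ and $n<2q^{6d+8}$. For large $n$, the rank allowed in the proposition is at least $q^{7(d+1)/8}>n^{1/7}$. The proof of Theorem \ref{main}(a) now gives a graph on $n$ vertices with
\[ \mr(G)\le(\log n)^{O(C)}\qquad\text{and}\qquad\mr_\kappa(G)>n^{1/7}\quad\text{for all }\kappa\le2^{(\log_2n)^{C}}. \]

\section{Discussion}

Theorem \ref{double} and Proposition \ref{upper} together determine the scale of precision for Problems \ref{p1} and \ref{p2}. In the worst case, $2^{n^{\Theta(1)}}$ bits are necessary and sufficient, whether one asks for the minimum rank exactly or only within a factor $n^c$. We have not tried to optimize $c$, and the value given by our proof is very small.

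The largest possible gap remains open. Can $n^{1/6}$ in Theorem \ref{main} be replaced by $n^{1-\varepsilon}$? Our exponent arises because each degree of the polynomial uses three coordinates of size $q^2$ and gains a factor of about $q$ in rank. We also do not know whether the large gap of Theorem \ref{main} and the precision of Theorem \ref{double} can occur in the same graph.

Finally, the error bound of Kenter and Lin is most useful when the maximum degree is small, and our constructions do not keep it bounded. For graphs of bounded degree, does a spread of at most $2^{n^{O(1)}}$ always suffice to attain a constant fraction of the maximum nullity?

\end{document}
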